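# A Local Proof of the Error Bound for Laplace Expansions in MCMC with Finitely Many Latent States

Claude

*Autonomous unpublished manuscript*

Summary

A Gibbs sampler need not simulate a nuisance parameter if that parameter is integrated out by Laplace's method, but its target distribution then changes. For $n$ individuals and finitely many latent states, Guihenneuc-Jouyaux and Rousseau (2005) state that a truncated Laplace target is within $Cn^{-a}$ of the posterior in total variation, outside a set of marginal probability $1/n$. We give an elementary proof, with the same exponent, in which the likelihood is never integrated away from its maximum. Their Kullback–Leibler condition becomes unnecessary. We use their other regularity conditions, with information measured by its least eigenvalue and with the neighbourhoods in the prior condition contained in the parameter space. Two requirements left implicit in their argument are made explicit. One is a moment condition on the probabilities of visiting the states, which cannot simply be omitted. The other is a minimal width for the truncation window, which excludes no model.

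*Some key words: Collapsed Gibbs sampler; Laplace approximation; Latent variable models; Total variation*

# 1 INTRODUCTION

Consider a hierarchical model with observations $X$, latent variables $S$, a parameter $\lambda$ governing $S$, and a nuisance parameter $\theta$. Its joint density is

$$f(X|\theta,S)\,\pi(\theta|S)\,p(S|\lambda)\,h(\lambda).$$

Removing $\theta$ from a Gibbs sampler can improve its mixing (Liu, Wong and Kong (1994)). This requires the integral

$$g(X|S)=\int_\Theta f(X|\theta,S)\pi(\theta|S)\,d\theta,$$

which is seldom explicit and may be replaced by its Laplace approximation $\hat g(X|S)$. One must then bound the effect on the posterior distribution of $(\lambda,S)$.

DiMatteo, Genovese and Kass (2001) did so for free-knot splines, where the approximation is uniform in $S$. Guihenneuc-Jouyaux and Rousseau (2005), hereafter GR, considered latent variable models, where it is not. Their main result is their Theorem 2, of which we know no other proof. They introduce a set of pairs $(X,S)$ on which the expansion is taken to be accurate, and bound the probability of its complement. Distant values of $\theta$ are treated by exponential inequalities for the likelihood ratio, under a two-part Kullback–Leibler condition [A4].

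Our proof does not require $\hat g$ to be accurate on that set. Let $U$ be a small window around the maximum likelihood estimate $\hat\theta$, and let $g_U$ be the contribution of $U$ to $g$. Bayes' formula gives

$$1-g_U/g=P(\theta\notin U\,|\,X,S).$$

The mean of the neglected fraction is therefore exactly the probability that $\hat\theta$ misses $\theta$, which GR already assume to be small. The inequality $g\ge g_U$ costs nothing. Only the local comparison of $g_U$ with $\hat g$ remains, and Taylor's formula suffices for it. We give that comparison in full, including the remainder estimate, which is not written out in GR. The hypotheses are theirs without [A4], subject to the readings and the two requirements mentioned in the Summary and detailed in Section 2.2.2.

Treating the true parameter as a draw from the posterior is the idea of Doob (1949). Our Theorem 1 is a one-sided variant of standard perturbation bounds for posteriors, see Sprungk (2020). The cancellation of odd terms in Laplace's method is classical, see Tierney and Kadane (1986) and, for non-asymptotic versions, Spokoiny (2022). Using the nonnegativity of a function to bound its odd derivatives goes back to Glaeser (1963) and Fefferman and Phong (1978). The moment bounds on the log-likelihood derivatives and the final use of Markov's inequality follow GR.

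Section 2.1 defines the approximate target. Section 2.2 gives a general comparison and then the main theorem. The calculations are in the appendices.

# 2 LAPLACE APPROXIMATION

## 2.1 The Approximate Target

The symbols $P$ and $E$ refer to the joint law of $(\lambda,S,\theta,X)$. We write $|u|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $|D^bl|$ for the largest absolute partial derivative of order $b$ of a function $l$. For a symmetric matrix, $A\succeq v$ means that all eigenvalues are at least $v$.

Let $\theta$ have dimension $d$. Let $\hat\theta$ maximize $f(X|\theta,S)$, and let $J$ be minus the Hessian of the log-likelihood at $\hat\theta$. The Laplace approximation is

$$\hat g(X|S)=(2\pi)^{d/2}(\det J)^{-1/2}f(X|\hat\theta,S)\,\pi(\hat\theta|S).$$

It is undefined for some $S$, for instance when a state is empty. The algorithm of GR therefore uses it only on a set $B$ of pairs $(X,S)$, and has the target

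$$\tilde\pi(\lambda,S|X)\propto \mathbb I_B(X,S)\,\hat g(X|S)\,p(S|\lambda)h(\lambda).$$

This is the distribution denoted by $\hat\pi$ in their proofs. The quantity to be bounded is the total variation distance

$$\Delta(X)=\sup_A|\tilde\pi(A|X)-\pi(A|X)|,$$

where $A$ ranges over measurable sets of values of $(\lambda,S)$. We put $\Delta(X)=1$ if $\tilde\pi$ cannot be normalized.

## 2.2 Accuracy Of The Approximation

### 2.2.1 General Case

For a set $U=U(X,S)\subset\Theta$, let $g_U=\int_U f(X|x,S)\pi(x|S)\,dx$.

**Theorem 1** *Suppose that $g\ge(1-\epsilon)\hat g$ on $B$, where $0\le\epsilon<1$. Let $G$ be an event and $Z\ge0$ a random variable, both allowed to depend on $\theta$, such that on $G$*

$$(X,S)\in B,\qquad \theta\in U,\qquad g_U\le(1+Z)\hat g .$$

*Then, almost surely,*

$$\Delta(X)\le\epsilon+E(\mathbb I_{G^c}+Z\,\mathbb I_G\,|\,X).$$

The proof is in Appendix A. The general theorem of GR is the case $U=\Theta$, $G=B$, $Z=\epsilon=CN^{-a}$, with $N$ the number of observations. Indeed, their condition [G] serves to give $P(B^c)=O(N^{-1-a})$, and Markov's inequality then applies.

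### 2.2.2 Models With Finitely Many Latent States

There are $n$ individuals. Individual $i$ has observations $X_{ij}$ and states $S_{ij}\in\{1,\dots,k\}$, for $j\le N_i$. Given $\lambda$, the latent paths of different individuals are independent.

The parameter $\theta=(\theta_1,\dots,\theta_k)$ is independent of $(\lambda,S)$ and lies in $\Theta=\prod_s\Theta_s$, with $\Theta_s$ open in $\mathbb R^{p_s}$. Its prior density $\pi=e^\psi$ has marginals $\pi_s$ and need not be their product. Given $(\lambda,S,\theta)$, the observations are independent, with density $f_{\theta_s}$ in state $s$. The parametric family may depend on $s$.

Let $n_s$ be the number of observations in state $s$, and let $m=\min_s n_s$. Let $l_s$ be the log-likelihood of these observations, $\hat\theta_s$ its maximizer, and $J_s=-D^2l_s(\hat\theta_s)$. Fix constants

$$0<t<1/3,\qquad t<c<(1-t)/2,\qquad 1/2<\beta<1, \tag{1}$$

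and put $q=2/t$, $\kappa=2-3t$ and $a=\beta(1-3t)$. We keep the labels of GR for the assumptions, in which $\nu\to\infty$ is a generic sample size.

**[H]** For all $i$ and $s$, $P(S_{ij}=s\text{ for some }j\,|\,\lambda)\ge c_0(\lambda)>0$, where $1/c_0(\lambda)$ has finite prior moments of all orders.

**[A1]** Each $\log f_{\theta_s}(z)$ is $C^4$ in $\theta_s$. For some $\delta>0$, the envelope

$$M_s(z,\theta_s)=\max_{b\le4}\ \sup_{x\in\Theta_s,\ |x-\theta_s|<\delta}|D^b\log f_x(z)|$$

satisfies $\int E_{\theta_s}(M_s^q)\,\pi_s(\theta_s)\,d\theta_s<\infty$.

**[A2]** The matrix $I_s(\theta_s)=-E_{\theta_s}D^2\log f_{\theta_s}$ is positive definite.

**[A3]** Let $e_\nu(\theta_s)$ be the $P_{\theta_s}$-probability that the maximum likelihood estimate from $\nu$ observations does not exist or is farther than $\nu^{-c}$ from $\theta_s$. Then $\int e_\nu(\theta_s)\pi_s(\theta_s)\,d\theta_s=O(\nu^{-\kappa})$.

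**[A5]** $\pi_s\{\|I_s(\theta_s)^{-1}\|>\nu^t\}=O(\nu^{-2})$.

**[A6]** The density $\pi$ is positive and $C^2$. Outside a set of $\theta$ of prior probability $O(\nu^{-\kappa})$, the open ball of radius $\nu^{-c}$ about $\theta$ lies in $\Theta$, and $|D\psi|\le\nu^t$ and $|D^2\psi|\le\nu^{2t}$ on this ball.

We now compare these conditions with the printed ones.

*Readings.* GR write their information bounds with the symbol $|\cdot|$, which they also use for determinants. We read them as bounds on the least eigenvalue of the information per observation, following their displays (7) and (10). Their [A6] takes suprema of derivatives of $\log\pi$ over a ball. We apply it to the joint prior and understand the ball to lie where $\log\pi$ is defined. When $t\ge1/3$, their exponent $a$ is not positive and there is nothing to prove.

*The moments in* [H]. GR print only $c_0(\lambda)>0$, but their proof uses that poorly occupied states have probability smaller than any power of $1/n$. The moment condition supplies this, and it holds in their HIV example, where $c_0$ is constant.

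With positivity alone the theorem is false. Take $k=2$, $N_i=1$ and $P(S_{i1}=1|\lambda)=\lambda$, where $\lambda$ has distribution function $1/(1-\log x)$ on $(0,1)$. For $n\ge2$, state 1 is empty with probability at least $1/(4+4\log n)$. Since $\Delta(X)\ge P(B^c|X)$, the mean of $\Delta(X)$ has no polynomial rate of decay.

*The range of $c$.* GR allow any $c_1\in(t,1/2)$ in place of $c$, and require the stronger bound $\nu^{-2}$ in [A3] and [A6]. We need $c<(1-t)/2$ so that the window below is wider than the approximating Gaussian, whose standard deviation may reach $n_s^{(t-1)/2}$.

This excludes no model and leaves $a$ unchanged. If $c_1<(1-t)/2$, take $c=c_1$. Otherwise choose $c$ with $\max(t,\kappa/4)<c<(1-t)/2$. Our [A3] is then immediate. Their [A6] at sample size $\lfloor\nu^{c/c_1}\rfloor$ gives ours, because $2c/c_1>4c>\kappa$. In this second case our theorem concerns the truncation built with $c$, and not the one built with $c_1$.

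Define the window

$$U=\{x:\ |x_s-\hat\theta_s|<n_s^{-c}\text{ for all }s\}.$$

Let $B_0$ be the set of pairs $(X,S)$ for which $\hat\theta$ exists, $U\subset\Theta$ and, for all $s$,

$$\begin{gathered}
n_s>n^\beta,\qquad J_s\succeq n_s^{1-t},\qquad \max_{b\le3}|D^bl_s(\hat\theta_s)|\le n_s^{1+t},\qquad \sup_U|D^4l_s|\le n_s^{1+t},\\
|D\psi(\hat\theta)|\le n_s^t,\qquad \sup_U|D^2\psi|\le n_s^{2t}.
\end{gathered}$$

The set $B(\beta,t,c)$ of GR is the subset of $B_0$ on which also $\pi_s(A_s)\le1/n_s$ for all $s$, where

$$A_s=\{x\in\Theta_s:\ l_s(x)>l_s(\hat\theta_s)-\log n_s,\ \ |x-\hat\theta_s|>n^{-c}\}.$$

**Theorem 2** *Assume* (1) *and conditions* [H], [A1]–[A3], [A5], [A6] *as stated above. Let $B$ be either $B_0$ or $B(\beta,t,c)$. Then there is a constant $C$ such that, for every $n$,*

$$P\{\Delta(X)>Cn^{-a}\}\le n^{-1},\qquad a=\beta(1-3t).$$

*Proof of Theorem 2*: From now on, $C$ denotes constants depending only on the model and on the fixed exponents. Since $\Delta\le1$, we may take $n$ large. Appendix B shows that

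$$g_U\ge(1-Cn^{-a})\,\hat g\quad\text{on }B_0. \tag{2}$$

It also constructs an event $G_0$, on which $(X,S)\in B_0$ and $\theta\in U$, and a variable $Y\ge0$, such that

$$P(G_0^c)+EY\le Cn^{-1-a},\qquad g_U\le(1+Cn^{-a}+Y)\,\hat g\quad\text{on }G_0. \tag{3}$$

Let $G=G_0\cap\{(X,S)\in B\}$. For $B=B_0$ this is $G_0$. For $B=B(\beta,t,c)$, Appendix C checks that

$$P(G_0\setminus G)\le Cn^{-1-a}. \tag{4}$$

As $g\ge g_U$, Theorem 1 gives

$$\Delta(X)\le Cn^{-a}+E(\mathbb I_{G^c}+Y\,|\,X).$$

The last term has mean at most $C_1n^{-1-a}$ for some constant $C_1$. By Markov's inequality it exceeds $C_1n^{-a}$ with probability at most $1/n$. □

# 3 CONCLUSIONS

Because the error is measured under the marginal law of the data, the assumed concentration of $\hat\theta$ already controls the posterior tails. Under the conditions of Theorem 2, no separate Kullback–Leibler assumption is needed. The constraint on $\pi_s(A_s)$, whose verification involves an integral over the whole parameter space at each iteration, can also be removed from the algorithm. Appendix C serves only to show that retaining it does no harm.

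# APPENDIX A: PROOF OF THEOREM 1

Let $w=\mathbb I_B\hat g/g$, so that $w\le1/(1-\epsilon)$. The density of $\tilde\pi$ with respect to the posterior is $w/E(w|X)\ge(1-\epsilon)w$. Hence

$$\Delta(X)\le E\{1-(1-\epsilon)w\,|\,X\}\le\epsilon+E\{(1-w)_+\,|\,X\},$$

and this also holds if $E(w|X)=0$.

By hypothesis, $(1-Z)\mathbb I_G\le\mathbb I_{\{\theta\in U\}}\,\mathbb I_B\,\hat g/g_U$, where the right side is read as zero if $g_U=0$. Since $P(\theta\in U|X,S)=g_U/g$, conditioning on $(X,S)$ gives $E\{(1-Z)\mathbb I_G|X,S\}\le w$. Therefore

$$(1-w)_+\le E(\mathbb I_{G^c}+Z\,\mathbb I_G\,|\,X,S),$$

and it remains to condition on $X$. □

# APPENDIX B: PROOF OF INEQUALITIES (2) AND (3)

Put $F_s(u)=l_s(\hat\theta_s)-l_s(\hat\theta_s+u)\ge0$. Its Taylor expansion at $0$ begins with the quadratic term $Q_s(u)=u^TJ_su/2$. Denote the cubic term by $T_s(u)$.

## B.1 The Lower Bound

Fix $(X,S)\in B_0$. Let $E_*$ denote expectation over $u=(u_1,\dots,u_k)\sim\mathcal N(0,J^{-1})$, and let $Q=\sum_sQ_s(u_s)$, so that $2Q\sim\chi^2_d$. Writing $\mathbb I_U$ for the indicator of $\hat\theta+u\in U$, we have

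$$g_U/\hat g=E_*(\mathbb I_Ue^y),\qquad y=\psi(\hat\theta+u)-\psi(\hat\theta)+\sum_s(Q_s-F_s)(u_s).$$

The function $L=D\psi(\hat\theta)^Tu-\sum_sT_s(u_s)$ is odd, so $E_*(\mathbb I_UL)=0$. Since $|u_s|^2\le2n_s^{t-1}Q$, Taylor's formula gives, on the window,

$$|y-L|\le C\Big(m^{2t}|u|^2+\sum_sn_s^{1+t}|u_s|^4\Big)\le Cm^{3t-1}(Q+Q^2). \tag{5}$$

Outside the window $2Q\ge m^{1-t-2c}$, which by (1) has Gaussian probability $O(1/m)$. Thus

$$\big|E_*\{\mathbb I_U(1+y)\}-1\big|\le Cm^{3t-1}\le Cn^{-a}. \tag{6}$$

Inequality (2) follows from $e^y\ge1+y$.

## B.2 The Event $G_0$

By (1), and because $\kappa>1+a$, we can fix $\gamma\in(\beta,1)$ with

$$\gamma c>t,\qquad\gamma(1-t)>2c,\qquad\gamma^2\kappa>1+a. \tag{7}$$

When all states are occupied, put $r_s=n_s^{-\gamma c}$ and

$$V=\max_s\ \max\Big\{\|I_s(\theta_s)^{-1}\|,\ \frac1{n_s}\sum_{S_{ij}=s}M_s(X_{ij},\theta_s)\Big\}.$$

By [A5] for the first entry, and by [A1] with the Jensen and Markov inequalities for the second,

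$$P(V>v\,|\,S)\le Cv^{-q},\qquad v>0. \tag{8}$$

Let $G_0$ be the event that $m>n^\gamma$ and that the following hold:

1. $\theta\in U$.
2. The set $\{x:|x_s-\theta_s|\le7r_s\text{ for all }s\}$ lies in $\Theta$, and on it $|D\psi|\le m^t$ and $|D^2\psi|\le m^{2t}$.
3. $V\le m^t/4$.
4. $-D^2l_s(\theta_s)\succeq n_s/(2V)$ for all $s$.
5. $F_s(\theta_s-\hat\theta_s)\le(p_s+2)\log n_s$ for all $s$.

For large $n$ we have $7r_s<\delta$. Conditions 1–3 therefore imply

$$|D^bl_s(x)|\le n_sV\le n_s^{1+t}\qquad\text{for }b\le4,\quad|x-\hat\theta_s|\le6r_s. \tag{9}$$

We now bound $P(G_0^c)$. Given $\lambda$, each $n_s$ stochastically dominates a binomial variable with parameters $n$ and $c_0(\lambda)$. The binomial lower tail bound and [H] give

$$P(m\le n^\gamma)\le P\{c_0(\lambda)<2n^{\gamma-1}\}+ke^{-n^\gamma/4}=O(n^{-2}).$$

Now fix $S$ with $m>n^\gamma$. By (7), it suffices to show that conditions 1–5 hold outside conditional probability $O(m^{-\gamma\kappa})$. For condition 1 this is [A3], since the boundary of $U$ has posterior probability zero. For condition 2 it is [A6] with $\nu=\lfloor m^\gamma/C\rfloor$ and $C$ large. For condition 3 it is (8).

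If condition 3 holds and condition 4 fails for $s$, then $\|D^2l_s(\theta_s)+n_sI_s(\theta_s)\|>n_s^{1-t}$. For centred i.i.d. variables and $q\ge2$, the inequality of Marcinkiewicz and Zygmund (1937) gives $E|\xi_1+\dots+\xi_\nu|^q\le C\nu^{q/2}E|\xi_1|^q$. Apply it to each matrix entry given $\theta$, and integrate using [A1]. The probability of this failure is at most

$$Cn_s^{q/2-q(1-t)}=Cn_s^{2-1/t}\le Cm^{-\kappa},$$

because $1/t-2-\kappa=(1-t)(1-3t)/t>0$.

For condition 5, consider the density of $\theta_s$ given $X$, $S$ and the other components of $\theta$. It is proportional to $e^{l_s}\pi$. Take a value of $\theta_s$ at which conditions 1–3 hold. On the ball of radius $1/n_s$ about $\hat\theta_s$, we have $l_s\ge l_s(\hat\theta_s)-C$ by (9) and $Dl_s(\hat\theta_s)=0$. On the same ball the prior density is at least $\pi(\theta)/C$, by condition 2 and $\gamma c>t$. Integrating over this ball bounds the normalizing constant from below, so the conditional density at $\theta_s$ is at most

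$$Cn_s^{p_s}\exp\{-F_s(\theta_s-\hat\theta_s)\}.$$

If condition 5 fails for $s$, this is at most $Cn_s^{-2}$. All such values of $\theta_s$ lie within distance 1 of $\hat\theta_s$, so together they have probability $O(m^{-2})$. We conclude that $P(G_0^c)\le Cn^{-1-a}$.

## B.3 The Likelihood Near Its Maximum

Work on $G_0$. By (9), $|F_s-Q_s-T_s|\le R_s$ for $|u|\le6r_s$, where $R_s(u)=Cn_s^{1+t}|u|^4$. For $|u|\le3r_s$, the two inequalities $F_s(\pm2u)\ge0$ give $8|T_s|\le4Q_s+16R_s$. Hence

$$|F_s-Q_s|\le Q_s/2+3R_s\qquad\text{for }|u|\le3r_s. \tag{10}$$

Take $u=\theta_s-\hat\theta_s$ and any $v$ with $|v|=r_s$, and put $\rho=n_s^{1+t}r_s^4$. Then

$$\begin{aligned}
\frac{n_sr_s^2}{2V}&\le F_s(u+v)+F_s(u-v)+C\rho\\
&\le3Q_s(u)+3Q_s(v)+C\rho\\
&\le6F_s(u)+3Q_s(v)+C\rho .
\end{aligned}$$

The first line uses Taylor's formula at $u$, condition 4 and $F_s(u)\ge0$. The second uses (10) and the parallelogram identity, and the third uses (10) again.

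The left side is at least $n_s^{1-t}r_s^2$. By (7) and condition 5, both $\rho$ and $F_s(u)$ are uniformly negligible compared with this quantity. So $v^TJ_sv\ge(1/3-o(1))\,n_sr_s^2/V$. In turn, $R_s\le Cn_s^{2t}r_s^2Q_s=o(1)\,Q_s$ in (10). For large $n$ we have obtained

$$J_s\succeq\frac{n_s}{4V}\ge n_s^{1-t},\qquad|F_s-Q_s|\le\tfrac23Q_s\quad\text{for }|u|\le3r_s. \tag{11}$$

Together with (9) and conditions 1 and 2, this shows that $(X,S)\in B_0$ on $G_0$.

## B.4 The Upper Bound

We remain on $G_0$ and use the notation of B.1. On the window, $\psi$ varies by $O(m^{t-c})$, so (11) gives $|y|\le1+2Q/3$. It also gives $|u_s|^2\le8VQ/n_s$. With (9) and condition 2, we get

$$T_s(u_s)^2\le C(n_sV)^2|u_s|^6\le CV^5Q^3/m,\qquad\{D\psi(\hat\theta)^Tu\}^2\le Cm^{3t-1}Q.$$

By (5), therefore, $y^2\le Cm^{-1}(m^{3t}+V^5)(1+Q)^4$ on the window. Now $e^y\le1+y+y^2e^{|y|}$, and $E_*\{(1+Q)^4e^{2Q/3}\}$ is a finite constant. Using (6),

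$$g_U/\hat g\le1+C\,\frac{m^{3t}+V^5}{m}\le1+Cn^{-a}+Y,$$

where $Y=C(V^5-m^{3t})_+/m$ on $G_0$ and $Y=0$ elsewhere. Since $q=2/t>6$, (8) gives, for $m>n^\gamma$,

$$E(Y|S)\le\frac Cm\int_{m^{3t}}^\infty v^{-q/5}\,dv\le Cm^{3t-11/5}\le Cm^{-\kappa}\le Cn^{-1-a}.$$

This completes the proof of (3). □

# APPENDIX C: PROOF OF INEQUALITY (4)

We use the classical fact that a test between two laws bounds their Hellinger affinity, which is multiplicative over independent observations (see Le Cam (1973)).

Fix $S$ with $m>n^\gamma$, and a state $s$. Let $\nu=\lceil n_s^\gamma\rceil$ and $W=\{x\in\Theta_s:e_\nu(x)>1/9\}$. By [A3] and (7),

$$\pi_s(W)\le Cn_s^{-\gamma\kappa}\le1/(2n_s).$$

Let $\theta_s,x\notin W$ with $|x-\theta_s|>2r_s$. Consider the event that the estimate from $\nu$ observations is within $\nu^{-c}$ of $\theta_s$. Its probability is at least $8/9$ under $\theta_s$ and at most $1/9$ under $x$. The Cauchy–Schwarz inequality on this event and on its complement gives $(\int\sqrt{f_{\theta_s}f_x}\,)^\nu\le2/3$. Markov's inequality for the square root of the likelihood ratio then gives

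$$P_{\theta_s}\{l_s(x)>l_s(\theta_s)-\log n_s\}\le n_s^{1/2}(2/3)^{n_s/\nu}.$$

Let $A_s'$ be the set of $x\notin W$ with $|x-\theta_s|>2r_s$ and $l_s(x)>l_s(\theta_s)-\log n_s$. Separating the case $\theta_s\in W$, and using Fubini's theorem and Markov's inequality otherwise, we obtain

$$P\{\pi_s(W\cup A_s')>1/n_s\,|\,S\}\le\pi_s(W)+2n_s^{3/2}(2/3)^{n_s/\nu}\le Cn^{-1-a}.$$

It remains to see that $A_s\subset W\cup A_s'$ on $G_0$. Since $l_s(\hat\theta_s)\ge l_s(\theta_s)$, a point $x\in A_s$ outside $W\cup A_s'$ would satisfy $|x-\theta_s|\le2r_s$. Then $n^{-c}<|x-\hat\theta_s|\le3r_s$, and (11) and (7) would give

$$F_s(x-\hat\theta_s)\ge\tfrac16\,n_s^{1-t}n^{-2c}\ge\tfrac16\,n_s^{1-t-2c/\gamma}>\log n_s,$$

contradicting $x\in A_s$. Summing over $s$ proves (4). □
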